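# Two amplitudes suffice: A short proof of optimal single-copy stabilizer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittel, Eisert, Gong, Mele and Schatzki recently showed that adaptive single-copy measurements identify an $n$-qubit stabilizer state from $O(n+\log(1/\delta))$ copies with failure probability at most $\delta$. Their proof follows the stabilizer group through a sequence of Clifford updates and then applies a tail bound for sums of geometric random variables. Here we prove the same theorem, for the same algorithm, with neither step. Each round makes two amplitudes interfere, and these two numbers alone determine the size of the new support. The expected number of surplus basis states in the support shrinks by exactly $3/4$ per round, so $T$ rounds fail with probability at most $2^n(3/4)^T$. Jensen's inequality refines this to a budget of $\lceil 2n+\sqrt{8n\ln(1/\delta)}+4\ln(1/\delta)\rceil$ rounds. A short proof of the matching lower bound is included.

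## I. Introduction

Stabilizer states can be highly entangled, yet each has a classical description of $O(n^2)$ bits. This makes them a basic tool in error correction [1] and classical simulation [2], and a natural test case for quantum learning.

In *stabilizer learning*, the description must be found by measuring copies of the state. If copies can be measured jointly, $\Theta(n)$ of them are necessary and sufficient. Aaronson and Gottesman [3] achieved this with a collective measurement, and Montanaro [4] with Bell measurements on pairs. Chang, Caro, Larocca and West [5] determined the optimum to be $n+\log_2(1/\delta)+O(1)$ for failure probability $\delta<1/8$. In contrast, single-copy measurements that are fixed in advance need $\Omega(n^2)$ copies [6, 7].

Bittel, Eisert, Gong, Mele and Schatzki [8, Theorem II.1] showed that this penalty disappears when each measurement may depend on earlier outcomes. Their algorithm takes only a few lines. Its analysis, the only one we know of, works with the space $D$ of diagonal stabilizer labels and has four parts:

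1. The sum of two measurement outcomes is uniform on $D^\perp$, by the theory of computational difference sampling [9, 10].
2. By duality, $D^\perp$ is the set of $X$-parts of stabilizers.
3. Conjugating Pauli labels through the update shows that all old diagonal stabilizers survive and that a new one may appear.
4. The stopping time is dominated by a sum of independent geometric variables with different parameters, to which a theorem of Janson [11] applies.

The brevity of the algorithm suggests a question:

> *Can one see that it succeeds without following the stabilizers at all?*

We show that one can, and recover the main theorem of Ref. [8] in full, including the leading term $2n$ in the number of rounds.

The idea is that a single nonzero amplitude of a stabilizer state gives away the size of its support. The nonzero amplitudes differ by powers of $i$, so if there are $K$ of them, each has squared modulus $1/K$. A round of the algorithm samples two strings from the support and makes their amplitudes interfere. The resulting squared moduli are either $1/K$ and $1/K$, or $2/K$ and $0$. The new state is again a stabilizer state, so its support has size $K$ in the first case and $K/2$ in the second. The other $2^n-2$ amplitudes never have to be computed. This replaces parts 1–3.

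To replace part 4, we measure progress by $K-1$. A round is wasted when the two sampled strings coincide, which becomes more likely as $K$ falls. This is why the waiting times in Ref. [8] have different parameters. Subtracting $1$ from $K$ cancels the effect exactly: the mean of $K-1$ contracts by the same factor at every stage.

The algorithm and the theorem are due to Ref. [8], and our contribution is the analysis. Since $K=2^{n-\dim D}$, both proofs describe the same random process. Support sizes also appear in the tolerant learner of Ref. [8], where the effect of an update is still derived from part 3. The form of stabilizer amplitudes is well known [12, 13], and we reprove the small piece that we need. The potential $K-1$ is modelled on the usual count of nonzero vectors which shows that random vectors span $\mathbb F_2^n$, as needed in Ref. [4]. Turning a contraction in mean into a tail bound is the standard multiplicative drift argument [14], and optimizing a power of the potential is Chernoff's method.

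### Conventions

Strings lie in $\mathbb F_2^n$, $e_j$ is the $j$th unit vector, $i=\sqrt{-1}$, and $S=\mathrm{diag}(1,i)$. A stabilizer state $|\phi\rangle$ is the unique state, up to phase, fixed by a group $G$ of $2^n$ commuting signed Pauli operators. Thus $|\phi\rangle\langle\phi|=2^{-n}\sum_{P\in G}P$. The Clifford gates $H$, $S$ and CNOT map stabilizer states to stabilizer states. We write $\phi(x)=\langle x|\phi\rangle$. The *support* of $|\phi\rangle$ is $\{x:\phi(x)\neq0\}$, and $K(\phi)$ is its size. Running time counts elementary gates, one-qubit measurements and elementary classical operations.

## II. Exact learning

This section analyzes the learner of Ref. [8], restated as Algorithm 1. It builds a Clifford circuit $C$ with the aim of shrinking the support of $C|\psi\rangle$ to a single string.

> **Algorithm 1** (Single-copy learner of Ref. [8]).
>
> **Input:** an integer $T$ and $2T+1$ copies of a stabilizer state $|\psi\rangle$.
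>
> 1. Start from the empty circuit $C$.
> 2. Repeat $T$ times:
>    - Measure $C|\psi\rangle$ in the computational basis twice, on separate copies. Call the outcomes $x$ and $y$, and put $u=x+y$.
>    - Toss a fair coin $b\in\{0,1\}$.
>    - If $u\ne0$, let $j$ be the position of its first $1$. Replace $C$ by $H_jS_j^bF_uC$, where $F_u=\prod_{k\ne j,\;u_k=1}\mathrm{CNOT}_{j\to k}$.
> 3. Measure $C|\psi\rangle$ on the last copy, with outcome $z$. Output $(C,z)$ as a description of $C^\dagger|z\rangle$.

In Ref. [8] the coin is tossed only when $u\neq0$. Tossing it in every round does not affect the output.

As an example, take $(|00\rangle+|01\rangle+|10\rangle-|11\rangle)/2$, and suppose that $x=00$, $y=11$ and $b=0$. The CNOT moves the two sampled amplitudes, $1/2$ and $-1/2$, to the strings $00$ and $10$. The Hadamard gate turns them into $0$ and $1/\sqrt2$. A stabilizer state with an amplitude $1/\sqrt2$ has exactly two strings in its support, so the support has been halved. Indeed, the new state is $(|10\rangle+|01\rangle)/\sqrt2$.

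**Theorem II.1 (Main theorem).** *Let $n\ge1$, $0<\delta\le1/3$ and $L=\ln(1/\delta)$. For every pure $n$-qubit stabilizer state $|\psi\rangle$, Algorithm 1 with*
$$
T=\Big\lceil 2n+\sqrt{8nL}+4L\Big\rceil
$$
*outputs an exact description of $|\psi\rangle$ with probability at least $1-\delta$. It measures $N=2T+1=O(n+\log(1/\delta))$ copies, one at a time, and runs in time $O(nT^2)$. Every learner with this success guarantee needs $\Omega(n+\log(1/\delta))$ copies, even if it measures them collectively.*

*Proof.* Let $x,y$ lie in the support of a stabilizer state $|\phi\rangle$. The $(y,x)$ entry of $|\phi\rangle\langle\phi|=2^{-n}\sum_{P\in G}P$ is nonzero, so $\langle y|P|x\rangle\ne0$ for some $P\in G$. Each row of a Pauli operator has just one nonzero entry, a power of $i$. Row $y$ of the equation $|\phi\rangle=P|\phi\rangle$ therefore reads
$$
\phi(y)=i^a\phi(x)\qquad\text{for some }a\in\mathbb Z_4. \tag{1}
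$$
By normalization,
$$
|\phi(x)|^2=1/K(\phi)\qquad\text{for every $x$ in the support.} \tag{2}
$$

*One round.* Condition on all earlier rounds. Let $|\phi\rangle=C|\psi\rangle$ and $K=K(\phi)$, and let $K'$ be the support size after the round. By Eq. (2), the outcomes $x,y$ are independent and uniform on the support. Let $a$ be given by Eq. (1), and call the round *good* if $a+b$ is even. Because $b$ is a fair coin, this event has probability $1/2$ and is independent of $(x,y)$.

If $x=y$, which has probability $1/K$, then $K'=K$. Otherwise we may assume $x_j=0$ and $y_j=1$, since exchanging $x$ and $y$ changes neither $u$ nor the parity of $a$. The circuit $F_u$ permutes basis strings by $w\mapsto w+w_j(u+e_j)$, so it fixes $x$ and sends $y$ to $x+e_j$. After $H_jS_j^b$, the amplitudes at $x$ and $x+e_j$ are therefore
$$
\frac{\phi(x)\pm i^b\phi(y)}{\sqrt2}=\frac{1\pm i^{a+b}}{\sqrt2}\,\phi(x). \tag{3}
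$$
In a good round, one of them has squared modulus $2/K$. In any other round, both have squared modulus $1/K$. Applying Eq. (2) to the new state gives $K'=K/2$ and $K'=K$, respectively.

Thus $K'=K$ unless the round is good, and
$$
\mathbb E[K'-1\mid\text{good}]=\frac1K\,(K-1)+\frac{K-1}{K}\Big(\frac K2-1\Big)=\frac{K-1}{2}. \tag{4}
$$

*All rounds.* Let $K_t$ be the support size after $t$ rounds. If $K_T=1$, then $C|\psi\rangle$ is a basis state and the output is correct. Hence failure implies $K_T-1\ge1$. Equation (4) gives $\mathbb E[K'-1]=\frac34(K-1)$, and $K_0\le2^n$, so
$$
\Pr[\text{failure}]\le\mathbb E[K_T-1]\le2^n(3/4)^T. \tag{5}
$$
This already shows that $O(n+\log(1/\delta))$ copies suffice.

To reach the stated $T$, use a power of $K-1$ instead. For $0<\varepsilon\le1/2$, define $s\in(0,1]$ by $2^{-s}=1-\varepsilon$. Since $v\mapsto v^s$ is concave, Eq. (4) and Jensen's inequality give
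$$
\mathbb E[(K'-1)^s]\le\frac{1+2^{-s}}2\,(K-1)^s=\Big(1-\frac\varepsilon2\Big)(K-1)^s.
$$
Initially $(K_0-1)^s\le2^{sn}=(1-\varepsilon)^{-n}$. Arguing as for Eq. (5), and using $1+v\le e^v$, we obtain
$$
\Pr[\text{failure}]\le\frac{(1-\varepsilon/2)^T}{(1-\varepsilon)^n}
=\Big(1+\frac{\varepsilon^2}{4(1-\varepsilon)}\Big)^{n}\Big(1-\frac\varepsilon2\Big)^{T-2n}
\le e^{-\varepsilon(T-2n-n\varepsilon)/2}. \tag{6}
$$
Choose $1/\varepsilon=2+\sqrt{n/(2L)}$. Then $n\varepsilon\le\sqrt{2nL}$, so $T-2n-n\varepsilon\ge\sqrt{2nL}+4L=2L/\varepsilon$. The failure probability is at most $e^{-L}=\delta$.

*Resources.* Each round appends at most $n+1$ gates to $C$, which are found in $O(n)$ classical steps. Each of the $2T+1$ copies therefore undergoes at most $(n+1)T$ gates and $n$ one-qubit measurements, for a total time of $O(nT^2)$. Optimality is Lemma II.2 below. ∎

The lower bound is taken from the literature in Ref. [8], and Ref. [5] gives a sharper one for $\delta<1/8$. For completeness, we derive it from two standard arguments: a dimension count of the kind used by Nayak [15], and two-state discrimination [16].

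**Lemma II.2 (Learning lower bound).** *Let $0<\delta\le1/3$. If a measurement on $N$ copies identifies every $n$-qubit stabilizer state with probability at least $1-\delta$, then $N\ge\frac13\big(n+\log_2(1/\delta)\big)$.*

*Proof.* Let $M_\psi\ge0$ be the POVM element for the answer $\psi$. Then $\sum_\psi M_\psi\le\mathbb I$, and the success guarantee implies $\operatorname{tr}M_\psi\ge1-\delta>1/2$.

Apply to $|+\rangle^{\otimes n}$ any power of $S$ on each qubit and any set of controlled-$Z$ gates. This produces $4^n2^{n(n-1)/2}=2^{n(n+3)/2}$ stabilizer states. They are distinct, because the amplitudes on strings of weight at most two determine the gates. Taking traces gives $2^{nN}>2^{n(n+3)/2-1}$. Both exponents are integers, so $2N\ge n+3$.

Next, let $|\alpha\rangle$ and $|\beta\rangle$ be the $N$th tensor powers of $|0^n\rangle$ and $|+\rangle|0^{n-1}\rangle$, and let $M$ be the POVM element for the answer $|0^n\rangle$. Both $\langle\beta|M|\beta\rangle$ and $\langle\alpha|(\mathbb I-M)|\alpha\rangle$ are at most $\delta$. By Cauchy–Schwarz,
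$$
2^{-N/2}=|\langle\alpha|\beta\rangle|\le|\langle\alpha|M|\beta\rangle|+|\langle\alpha|(\mathbb I-M)|\beta\rangle|\le2\sqrt\delta .
$$
Hence $N\ge\log_2(1/\delta)-2$. Adding this to $2N\ge n+3$ proves the lemma. ∎

The proof of Theorem II.1 also shows that the coin serves only to guess whether the ratio in Eq. (1) is real or imaginary. If $|\psi\rangle$ is promised to have real amplitudes, as graph states do, one can fix $b=0$. The amplitudes then stay real and every round is good, so Eq. (4) bounds the failure probability by $2^{n-T}$. Such states are learned from $2n+2\lceil\log_2(1/\delta)\rceil+1$ copies.

## III. Conclusions and open questions

The sample-optimal single-copy learner of Ref. [8] can be analyzed with one two-amplitude calculation, Eq. (3), and one expectation, Eq. (4). Nothing is lost quantitatively. The budget in Theorem II.1 is smaller than the explicit budget $\lceil2n+4+\sqrt{8(2n+4)L}+8L\rceil$ given there.

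Two questions remain open.

- *States that are not exactly stabilizer states.* We have treated only the main theorem of Ref. [8]. That paper also learns states of small stabilizer nullity, for which Eq. (2) can fail. Is there a function of the amplitudes that plays the role of $K-1$ for those states?

- *The leading constant.* Ref. [8] asks whether single-copy measurements can reach $n+o(n)$ copies at fixed $\delta$. The present count of $4n+O(\sqrt n)$ contains one factor of two from guessing the parity of $a$, and another from drawing two fresh strings per round. The first disappears for real states. Can either be removed in general?

### AI statement

The proof and the text of this note were produced by an AI model. The argument has not been formalized in a proof assistant.
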